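\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbin{{\boxplus}{\boxplus}}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}

\title{Sharp Berry--Esseen Bounds for the Bi--Free Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Berry--Esseen bounds in the Kolmogorov, Wasserstein and total variation distances for bi--free convolutions of centered planar laws with finite variances, which need not be identical. Consider $n$ copies of a law with unit variances, correlation $c$ and finite third absolute moment, and put $\delta=1-|c|$. The Kolmogorov distance to the bi--free Gaussian is then at most of order $n^{-1/2}\log(e+\min\{1/\delta,\delta n^{5/6}\})$. Among laws whose third absolute moment is bounded by a large enough constant, this is the exact worst--case order for every $n$ and $c$. For $|c|<1$, the total variation distance is at most of order $1/(\delta\sqrt n)$, which is optimal in the same sense once $\delta\sqrt n$ exceeds an absolute constant. It improves to $1/(\delta n)$ if all third moments vanish and the fourth moment is finite.
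\end{abstract}

\maketitle

\section{Introduction}

Each notion of independence in non--commutative probability comes with a convolution and a central limit theorem (CLT). For free independence the limit is the semi--circle law $\rho_{sc}$. Voiculescu's bi--free independence \cite{V1,V2} concerns pairs made of a left and a right variable, and for commuting self--adjoint pairs it defines a convolution $\bb$ of probability measures on $\R^2$. Its analytic theory is due to Huang and Wang \cite{HW} and to Hasebe, Huang and Wang \cite{HHW}. The limits in the bi--free CLT are the bi--free Gaussians $\gamma_c$, which have semi--circular marginals and correlation $c\in[-1,1]$, and which collapse onto a diagonal when $|c|=1$.

The rate of convergence in the free CLT is well understood. For identical summands, the order $1/\sqrt n$ in Kolmogorov distance was obtained by Kargin \cite{Kargin} for bounded laws and by Chistyakov and G\"otze \cite{CG1} under a third moment. The latter authors also gave $L^1$ rates for densities under a fourth moment \cite{CG2}. For non--identical summands, Maejima and Sakuma \cite{MS1} recently proved a Kolmogorov bound which is linear in the Lyapunov fraction, improving on \cite{CG1,Neufeld}. Multivariate and operator--valued estimates can be found in \cite{MaiSpeicher,BannaMai}.

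In the bi--free setting, the only Berry--Esseen theorem we know of is Hamdan's \cite{Hamdan}. For identical summands with finite third absolute moments, it gives the bound $C/\sqrt n$ in a metric $d_{\mathrm{BF}}$ that compares $R$--transforms near the origin, with $C$ depending on the law. Such a rate need not carry over to the usual distances. In the Boolean CLT, for instance, the analogous metric also decays like $1/\sqrt n$ \cite{Hamdan}, while the sharp exponent for the L\'evy distance under a third moment is $1/6$ \cite{MS2}.

This paper strengthens Hamdan's bi--free theorem to the total variation, Kolmogorov and Wasserstein distances. The bounds have absolute constants, and they apply to centered, non--identical summands with finite variances (theorem \ref{main}). For identical summands with a third moment and fixed $|c|<1$, all three distances are $O(1/\sqrt n)$. We also determine what happens as $\delta=1-|c|$ tends to zero. Over laws with third absolute moment at most a fixed $B\geq 54$, the largest Kolmogorov error has exact order
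\[
 \frac{1}{\sqrt n}\log\Big(e+\min\Big\{\frac1\delta,\ \delta n^{5/6}\Big\}\Big)
\]
(theorem \ref{sharp}). The best rate that is uniform in $c$ is therefore $(\log n)/\sqrt n$, and the logarithm disappears under an $|x|^3\log|x|$ moment bound. These facts come from a formula for the Kolmogorov distance whose error is at most of the order of the Lyapunov fraction (theorem \ref{formula}).

\bigskip

The proofs compare densities directly. As in the superconvergence theorems of \cite{BV2,Wang}, we continue Cauchy transforms to the real axis, and as in \cite{MS1}, we treat each marginal through a perturbation of the semi--circle equation. The idea of linearizing at the limit law goes back to Anshelevich \cite{Ansh}. In the plane there is a further difficulty, since the limiting density becomes singular on the diagonal as $\delta\to0$, and this singularity meets the spectral edges at two corners. We handle the edges with an exact product formula, and the diagonal with an expansion whose real part can be computed explicitly. The region where neither applies is controlled by the marginals.

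Section 2 recalls the transforms that we use. The upper bounds are stated and proved in section 3, and the lower bounds in section 4.

\section{Preliminary results and notation}

Points of $\R^2$ are written $(s,t)$, and $r=\sqrt{s^2+t^2}$. A probability measure $\mu$ on $\R^2$ has marginals $\mu^{(1)},\mu^{(2)}$ and absolute moments $M_p(\mu)=\int r^p\,d\mu$. The notations $X\lesssim Y$ and $X=O(Y)$ mean $|X|\leq CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. We use the distances
\[
 \dTV(\mu,\nu)=\sup_{E\text{ Borel}}|(\mu-\nu)(E)|,\qquad
 \dK(\mu,\nu)=\sup_{x,y}|(\mu-\nu)(\{s\leq x,\ t\leq y\})|,
\]
and $\dW(\mu,\nu)=\sup\int\varphi\,d(\mu-\nu)$, where the supremum is over $1$--Lipschitz functions $\varphi$.

\subsection{Analytic theory of bi--free convolution}
For a probability measure $\nu$ on $\R$, let $G_\nu(z)=\int(z-s)^{-1}d\nu(s)$ and $F_\nu=1/G_\nu$. The function $F_\nu$ is injective on any cone $\{|\Re z|<C|\Im z|\}$ outside a large enough disc. The Voiculescu transform $\phi_\nu(\zeta)=F_\nu^{-1}(\zeta)-\zeta$ is defined on such a truncated cone $\Gamma$, and it is additive under $\boxplus$ \cite{BV1}. Means and finite variances are additive as well \cite{Maassen}. We have $\phi_{\rho_{sc}}(\zeta)=1/\zeta$.

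For a probability measure $\mu$ on $\R^2$, set
\begin{equation}\label{defK}
 G_\mu(z,w)=\int\frac{d\mu(s,t)}{(z-s)(w-t)},\qquad
 K_\mu(\zeta,\xi)=1-\frac{1}{\zeta\xi\,G_\mu\big(\zeta+\phi_{\mu^{(1)}}(\zeta),\,\xi+\phi_{\mu^{(2)}}(\xi)\big)}.
\end{equation}
The function $K_\mu$ is analytic on some $\Gamma^2$. It is the mixed part of the partial $R$--transform:
\[
 R_\mu(1/\zeta,1/\xi)=\phi_{\mu^{(1)}}(\zeta)/\zeta+\phi_{\mu^{(2)}}(\xi)/\xi+K_\mu(\zeta,\xi).
\]
The next two statements can be found in section 2 of \cite{HHW}; see also \cite{V2,HW}.

\begin{theorem}[Voiculescu, Hasebe--Huang--Wang]\label{additive}
For probability measures $\mu,\nu$ on $\R^2$, the convolution $\mu\bb\nu$ is the unique probability measure with marginals $\mu^{(i)}\boxplus\nu^{(i)}$ such that $K_{\mu\bb\nu}=K_\mu+K_\nu$ on some $\Gamma^2$.
\end{theorem}

\begin{proposition}[Stieltjes inversion]\label{inversion}
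As $h\downarrow0$, the probability measures with densities
\[
 (x,y)\mapsto\frac{1}{2\pi^2}\Re\big[G_\mu(x+ih,y-ih)-G_\mu(x+ih,y+ih)\big]
\]
converge weakly to $\mu$.
\end{proposition}

The bi--free Gaussian $\gamma_c$ is the law with marginals $\rho_{sc}$ and $K_{\gamma_c}(\zeta,\xi)=c/(\zeta\xi)$. Thus
\begin{equation}\label{Ggamma}
 G_{\gamma_c}(z,w)=\frac{1}{F_{\rho_{sc}}(z)F_{\rho_{sc}}(w)-c}.
\end{equation}
The reflection $(s,t)\mapsto(s,-t)$ replaces $K_\mu(\zeta,\xi)$ by $K_\mu(\zeta,-\xi)$. It therefore commutes with $\bb$ and sends $\gamma_c$ to $\gamma_{-c}$.

\subsection{The summands}\label{setting}
Let $\mu_1,\dots,\mu_n$ be centered probability measures on $\R^2$. Put
\[
 \mu=\mu_1\bb\cdots\bb\mu_n,\qquad \Pi=\mu_1+\dots+\mu_n,
\]
and assume that $\int s^2d\Pi=\int t^2d\Pi=1$. Let $c=\int st\,d\Pi$ and $\delta=1-|c|$. The errors will be measured by
\[
 L=\int r^2\min\{1,r\}\,d\Pi,\qquad
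 L_*=\max\bigg\{\int r^2\min\{1,r^2\}\,d\Pi,\ \max_{0\leq k\leq3}\Big|\int_{r\leq1}s^kt^{3-k}d\Pi\Big|\bigg\}.
\]
The first is a truncated Lyapunov fraction, and the second is a planar version of the quantity used by Hall \cite{Hall} in the classical CLT. They satisfy $0<L_*\leq L\leq\sum_jM_p(\mu_j)$ for $2\leq p\leq3$.

We write $\mathcal{M}_{0,c}$ for the set of centered laws on $\R^2$ with unit variances and correlation $c$. For $\nu\in\mathcal{M}_{0,c}$, we denote by $\nu_n$ the measure $\mu$ obtained when every $\mu_j$ is the dilation of $\nu$ by $1/\sqrt n$.

\section{Berry--Esseen theorems for bi--free convolution}

For $\theta\in(0,\pi)$ and $\eps>0$, define
\[
 \Lambda(\theta)=\sin^2\theta\int(s-t)^2\bigg(\frac{1}{|e^{i\theta}-s|^2|e^{i\theta}-t|^2}-1\bigg)d\Pi,\qquad
 \ell_\eps(\theta)=\log\bigg(1+\frac{\sin^3\theta}{\delta\sin^2\theta+\eps}\bigg).
\]
We use the convention $1/0=\infty$, and we set $\chi(n,\delta)=\min\{1/\delta,\delta n^{5/6}\}$.

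\begin{theorem}[Bi--free Berry--Esseen]\label{main}
In the setting of section \ref{setting}, let $\eps\geq L_*$; for instance, $\eps=\sum_jM_3(\mu_j)$ if this is finite. Then
\[
 \dK(\mu,\gamma_c)+\dW(\mu,\gamma_c)\lesssim\eps\log\Big(e+\frac{1}{\delta+\eps}\Big),
 \qquad\text{and}\qquad \dTV(\mu,\gamma_c)\lesssim\frac{\eps}{\delta}\quad\text{if }\delta>0 .
\]
\end{theorem}

\begin{theorem}[The logarithmic term]\label{formula}
In the same setting, if $c\geq0$ then
\begin{equation}\label{Kformula}
 \dK(\mu,\gamma_c)=\frac1{\pi^2}\sup_{\theta}|\Lambda(\theta)|\ell_L(\theta)+O(L),\qquad
 \dW(\mu,\gamma_c)\lesssim\sup_\theta|\Lambda(\theta)|\ell_L(\theta)+L.
\end{equation}
For every $c\in[-1,1]$,
\begin{equation}\label{profile}
 \dK(\mu,\gamma_c)+\dW(\mu,\gamma_c)\lesssim L\log\big(e+\min\{1/\delta,\ \delta L^{-5/3}\}\big).
\end{equation}
\end{theorem}

\begin{corollary}[Identical summands]\label{iid}
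Let $\nu\in\mathcal{M}_{0,c}$. The distances between $\nu_n$ and $\gamma_c$ satisfy the following bounds, where those on $\dTV$ require $\delta>0$.
\begin{enumerate}
\item If $M_3(\nu)<\infty$, then
\[
 \dTV\lesssim\frac{M_3(\nu)}{\delta\sqrt n},\qquad \dK+\dW\lesssim\frac{M_3(\nu)}{\sqrt n}\log\big(e+\chi(n,\delta)\big).
\]
\item If $M_4(\nu)<\infty$ and $\int s^kt^{3-k}d\nu=0$ for $0\leq k\leq3$, then
\[
 \dTV\lesssim\frac{M_4(\nu)}{\delta n},\qquad \dK+\dW\lesssim\frac{M_4(\nu)}{n}\log\big(e+\min\{1/\delta,n\}\big).
\]
\item Uniformly in $c\in[-1,1]$, we have $\dK+\dW\lesssim n^{-1/2}\int r^3\log(e+r)\,d\nu$.
\end{enumerate}
\end{corollary}

\begin{remark}
If the $\mu_j$ are carried by the diagonal, then $\delta=0$ and \eqref{profile} gives the bound $O(L)$. Passing to a marginal recovers the free Berry--Esseen theorem of Maejima and Sakuma \cite{MS1}. Hamdan's estimate in $d_{\mathrm{BF}}$ is recovered in remark \ref{dBF}.
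\end{remark}

The theorems follow from five propositions. In all of them we assume that $c\geq0$ and $L_*\leq\eps\leq\eps_0$, where $\eps_0$ is a small absolute constant.

\subsection{Continuation of the transforms}
Put $\sigma_j^2=M_2(\mu_j)$, $\eps_j=\int r^2\min\{1,r^2\}d\mu_j$ and $V=\sum_j\sigma_j^4$. Then $\sum_j\eps_j\leq\eps$ and $\sigma_j^2\leq\sqrt{\eps_j}+\eps_j\leq2\sqrt{\eps_j}$, so $V\leq4\eps$. Since $r^3\leq4r^4$ for $r>1/4$, we also have
\begin{equation}\label{moments}
 \int_{r>1/4}(1+r^2)\,d\mu_j\lesssim\eps_j,\qquad
 \int_{r\leq1/4}r^4d\Pi+\Big|\int_{r\leq1/4}s^kt^{3-k}d\Pi\Big|\lesssim\eps\quad(0\leq k\leq3).
\end{equation}
Let
\[
 \eta(\zeta)=\frac{|\Im\zeta|}{|\zeta|},\qquad U=\{\zeta:\ |\zeta|>1/2,\ \eta(\zeta)>\eps^{1/3}\},\qquad u_\zeta(s)=\frac{s}{\zeta-s}.
\]
The following is a quantitative form of approximations used in \cite{BP} and in theorem 3.2 of \cite{HW}.

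\begin{proposition}\label{transforms}
The functions $\phi_{\mu^{(i)}}$ and $K_\mu$ extend analytically to $U$ and $U^2$. With $\eta=\eta(\zeta)$ and $\eta'=\eta(\xi)$,
\begin{equation}\label{linear}
\begin{split}
 \phi_{\mu^{(1)}}(\zeta)&=\int s\,u_\zeta(s)\,d\Pi+O\big(V+\eps^{7/6}/\eta\big),\\
 K_\mu(\zeta,\xi)&=\int u_\zeta(s)u_\xi(t)\,d\Pi+O\big(V+\eps^{7/6}/(\eta\eta')\big),
\end{split}
\end{equation}
and likewise for $\phi_{\mu^{(2)}}$. The remainders $q_i(\zeta)=\phi_{\mu^{(i)}}(\zeta)-1/\zeta$ and $q_{12}(\zeta,\xi)=K_\mu(\zeta,\xi)-c/(\zeta\xi)$ satisfy
\begin{equation}\label{crude}
 |q_i(\zeta)|\lesssim\eps/\eta,\qquad |q_{12}(\zeta,\xi)|\lesssim\eps/(\eta\eta').
\end{equation}
\end{proposition}

\begin{proof}
Fix $j$ and $\zeta\in U$. For all real $s$ we have $|\zeta-s|\geq\eta|\zeta|\geq\eta/2$ and $|u_\zeta(s)|\leq2/\eta$. For $|s|\leq1/4$ we have $|\zeta-s|\geq1/4$ and $|u_\zeta(s)|\leq4|s|$. Let $|p|\leq\eps^{1/3}/4$ and $\omega=\zeta+p$, so that $|\omega-s|\geq|\zeta-s|/2$ for all real $s$. Define
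\begin{equation}\label{uhat}
 \hat u(s)=\frac{\zeta}{\omega-s}-\frac\zeta\omega=u_\zeta(s)\Big(1-\frac p\omega\Big)\Big(1-\frac{p}{\omega-s}\Big).
\end{equation}
Then $|\hat u|\leq4|u_\zeta|$. The equation $G_{\mu_j^{(1)}}(\omega)=1/\zeta$ says that $\int\hat u\,d\mu_j=p/\omega$. Since $(\omega-s)\hat u(s)=\zeta s/\omega$ and $\mu_j$ is centered, it is equivalent to
\begin{equation}\label{fixed}
 p=\int s\,\hat u(s)\,d\mu_j .
\end{equation}
Splitting at $r=1/4$ shows that the right side is $O(\sigma_j^2+\eps_j/\eta)=O(\eps^{1/2})$. For small $\eps_0$, Rouch\'e's theorem gives exactly one solution $p$ in the disc. It is a simple root, so it depends analytically on $\zeta$. Being bounded, it agrees with $\phi_{\mu_j^{(1)}}(\zeta)$ far out in a cone, by the injectivity of $F_{\mu_j^{(1)}}$.

For this solution, $|p|\lesssim\sigma_j^2+\eps_j/\eta\lesssim\eps^{1/2}$. By \eqref{uhat}, $\hat u=u_\zeta(1+O(|p|))$ on $\{r\leq1/4\}$, and $\hat u=u_\zeta(1+O(\eps^{1/6}))$ everywhere. Hence \eqref{fixed} gives
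\[
 p=\int s\,u_\zeta(s)\,d\mu_j+O\big(\sigma_j^4+\eps^{1/6}\eps_j/\eta\big).
\]
Let $p'$, $\omega'$ and $\hat v(t)$ be the same objects for $\xi$ and the second marginal. We have $\zeta/(\omega-s)=1+(\hat u-p/\omega)$, where the bracket has mean zero. Therefore $\zeta\xi G_{\mu_j}(\omega,\omega')=1+\kappa$, with
\[
 \kappa=\int\hat u\hat v\,d\mu_j-\frac{pp'}{\omega\omega'}
 =\int u_\zeta(s)u_\xi(t)\,d\mu_j+O\Big(\sigma_j^4+\frac{\eps^{1/6}\eps_j}{\eta\eta'}\Big).
\]
Here we used that $|p|\sigma_j^2$, $|p'|\sigma_j^2$ and $|pp'|$ are all $O(\sigma_j^4+\eps^{1/2}\eps_j/(\eta\eta'))$. In particular $|\kappa|\lesssim\sigma_j^2+\eps_j/(\eta\eta')\lesssim\eps^{1/3}$. So $K_{\mu_j}=\kappa/(1+\kappa)$ is analytic on $U^2$, and it differs from $\kappa$ by $O(\sigma_j^4+\eps^{1/3}\eps_j/(\eta\eta'))$. Summing over $j$ and using theorem \ref{additive} gives \eqref{linear}.

On $\{r\leq1/4\}$, each of $su_\zeta(s)-s^2/\zeta$ and $u_\zeta(s)u_\xi(t)-st/(\zeta\xi)$ is a cubic form in $(s,t)$ with bounded coefficients, plus $O(r^4)$. On $\{r>1/4\}$ they are $O(r^2/\eta)$ and $O(r^2/(\eta\eta'))$ respectively. Now \eqref{crude} follows from \eqref{moments}, \eqref{linear} and $V\leq4\eps$.
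\end{proof}

\begin{remark}\label{dBF}
The metric of \cite{Hamdan} is $d_{\mathrm{BF}}(\mu,\nu)=\sup|R_\mu-R_\nu|(z,w)/\sum_{k+l=3}|z|^k|w|^l$, with $z,w$ in a small Stolz angle or its conjugate. Take the angle so that $\zeta=1/z$ and $\xi=1/w$ lie in $\{|\Re\zeta|\leq|\Im\zeta|,\ |\zeta|\geq C\}$, with $C$ a large absolute constant. There $|u_\zeta(s)|\lesssim|s|/|\zeta|$ and $|u_\zeta(s)-s/\zeta|\lesssim s^2/|\zeta|^2$. With no smallness assumption, \eqref{fixed} can be solved in $|p|\leq1$, and $\hat u=u_\zeta(1+O(\sigma_j^2/|\zeta|^2))$. As $\sigma_j^4\lesssim M_3(\mu_j)$, we get
\[
 p=z\int s^2d\mu_j+O\big(M_3(\mu_j)|z|^2\big),\qquad
 K_{\mu_j}=zw\int st\,d\mu_j+O\big(M_3(\mu_j)|zw|(|z|+|w|)\big).
\]
Summing gives $d_{\mathrm{BF}}(\mu,\gamma_c)\lesssim\sum_jM_3(\mu_j)$.
\end{remark}

\subsection{Boundary values and densities}
We parametrize $(-2,2)^2$ by $(s,t)=(2\cos\alpha,2\cos\beta)$ with $\alpha,\beta\in(0,\pi)$. In this coordinate $\rho_{sc}$ becomes $\frac2\pi\sin^2\alpha\,d\alpha$. Write
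\[
 a=e^{i\alpha},\quad b=e^{i\beta},\quad S=\sin\alpha,\quad T=\sin\beta,\quad m=\min\{S,T\},\quad\psi=\alpha-\beta,\quad D=\delta+|\psi|.
\]
For a constant $A\geq2$, let
\[
 I=\{\alpha\in(0,\pi):\ \sin\alpha>A\eps^{1/3}\},\qquad
 \mathcal{O}=\{(\alpha,\beta)\in I^2:\ D>A\eps/m^2\}.
\]
We take $A$ to be a large absolute constant, as required in the proofs of \eqref{boundary} and \eqref{half}; the implied constants in those two proofs do not depend on $A$. We then decrease $\eps_0$ so that $2A\eps_0^{1/3}\leq1/2$.

\begin{proposition}\label{marginals}
The function $F_{\mu^{(1)}}$ extends continuously to $H=\{2\cos\alpha+iy:\alpha\in I,\ y\geq0\}$. Its value $\zeta_\alpha$ at $2\cos\alpha$ satisfies $|\zeta_\alpha-a|\leq S/8$ and
\begin{equation}\label{boundary}
 |\zeta_\alpha-a|\lesssim\frac{\eps}{S^2},\qquad \zeta_\alpha=a\Big(1-\frac{q_1(a)}{2iS}\Big)+O\Big(\frac{\eps^2}{S^5}\Big).
\end{equation}
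Moreover, with $h_1(\alpha)=|\Im\zeta_\alpha-S|/S$,
\begin{equation}\label{margTV}
 \int_Ih_1(\alpha)S^2\,d\alpha\lesssim\eps,\qquad \dTV(\mu^{(1)},\rho_{sc})\lesssim\eps,\qquad\int_{|s|>2}s^2\,d\mu^{(1)}\lesssim\eps .
\end{equation}
The same holds for $\mu^{(2)}$, for which we write $\xi_\beta$ and $h_2(\beta)$.
\end{proposition}

\begin{proof}
Let $z=2\cos\alpha+iy\in H$ and $\zeta_0=F_{\rho_{sc}}(z)$, so that $\zeta_0+1/\zeta_0=z$, $|\zeta_0|\geq1$ and $\Im\zeta_0>0$. Since $\Re z=(|\zeta_0|+|\zeta_0|^{-1})\cos\arg\zeta_0$, we have $\eta_0:=\eta(\zeta_0)\geq S$. On the disc $|\zeta-\zeta_0|\leq\eta_0/4$ we have $|\zeta|\geq3/4$ and $\eta(\zeta)\geq\eta_0/2$, so the disc lies in $U$. The equation $\zeta+\phi_{\mu^{(1)}}(\zeta)=z$ reads
\begin{equation}\label{semi}
 (\zeta-\zeta_0)\Big(1-\frac{1}{\zeta\zeta_0}\Big)=-q_1(\zeta).
\end{equation}
As $\Im(1/\zeta_0)<0$, the second factor has modulus $|\zeta-1/\zeta_0|/|\zeta|\geq\eta_0/2$. On the boundary circle, the left side is thus at least $\eta_0^2/8$ in modulus, while the right side is $O(\eps/\eta_0)$.

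For large $A$, Rouch\'e's theorem gives a unique and simple root $\zeta(z)$ in the disc, and $|\zeta(z)-\zeta_0|\leq C\eps/\eta_0^2\leq\eta_0/8$. The root is continuous on $H$ and analytic in its interior. It equals $F_{\mu^{(1)}}(z)$ for large $y$, and hence throughout the interior.

Now take $y=0$, so that $\zeta_0=a$ and $\eta_0=S$. Cauchy's estimate gives $|q_1'|\lesssim\eps/S^2$ on $|\zeta-a|\leq S/8$. Then \eqref{semi} yields $(\zeta_\alpha-a)(1-a^{-2})=-q_1(a)+O(\eps^2/S^4)$. Dividing by $1-a^{-2}=2iS/a$ proves \eqref{boundary}.

Taking imaginary parts in \eqref{boundary}, we find $h_1S^2\lesssim|\Re(aq_1(a))|+\eps^2/S^4$. Since $asu_a(s)-s^2=s^2u_a(s)$, equations \eqref{linear} and \eqref{moments} give
\[
 aq_1(a)=\int_{r>1/4}s^2u_a(s)\,d\Pi+O\big(\eps+\eps^{7/6}/S\big).
\]
Now $2\Re u_a(s)=(1-s^2)/|a-s|^2-1$, and the first term is a Poisson kernel up to sign. Hence $\int_0^\pi|\Re u_a(s)|\,d\alpha\leq\pi$ for every real $s$. Also $\int_I(\eps^{7/6}/S+\eps^2/S^4)\,d\alpha\lesssim\eps$. This proves the first bound in \eqref{margTV}.

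By Stieltjes inversion on the line, $\mu^{(1)}$ has density $\frac2\pi S\,\Im\zeta_\alpha/|\zeta_\alpha|^2$ on $I$ in the coordinate $\alpha$. This differs from $\frac2\pi S^2$ by $O(h_1S^2+\eps)$, whose integral is $O(\eps)$. The complement of $\{2\cos\alpha:\alpha\in I\}$ has $\rho_{sc}$--mass $O(\eps)$, and therefore $\mu^{(1)}$--mass $O(\eps)$ too. This gives the second bound. Both measures have second moment one, so the last integral in \eqref{margTV} equals $\int_{[-2,2]}s^2d(\rho_{sc}-\mu^{(1)})=O(\eps)$.
\end{proof}

\begin{proposition}\label{global}
On $\mathcal{O}$, the measures $\mu$ and $\gamma_c$ have densities $f$ and $f_0$ with respect to $d\alpha\,d\beta$. For every Borel set $E\subseteq\mathcal{O}$,
\begin{equation}\label{globalbound}
 \iint_E|f-f_0|\,d\alpha\,d\beta\lesssim\eps+\eps\iint_E\frac{d\alpha\,d\beta}{D^2}.
\end{equation}
\end{proposition}

\begin{proof}
We first note that
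\begin{equation}\label{geometry}
 |ab-c|\geq|a\bar b-c|\asymp D,\qquad |ab-c|\geq\max\{S,T\}.
\end{equation}
Indeed, $\cos(\alpha+\beta)\leq\cos\psi$ and $|a\bar b-c|^2=\delta^2+4c\sin^2(\psi/2)$, while $|ab-c|=|a-c\bar b|\geq S$, and likewise for $T$.

Write $\zeta=\zeta_\alpha$ and $\xi=\xi_\beta$, and set
\[
 Q_+=\zeta\xi-c-\zeta\xi\,q_{12}(\zeta,\xi),\qquad Q_-=\zeta\bar\xi-c-\zeta\bar\xi\,q_{12}(\zeta,\bar\xi).
\]
By \eqref{crude}, \eqref{boundary} and \eqref{geometry}, if $A$ is large then on $\mathcal{O}$
\begin{equation}\label{half}
 |\zeta\xi-ab|+|\zeta\xi\,q_{12}(\zeta,\xi)|\leq C\eps/m^2\leq\tfrac12|a\bar b-c|.
\end{equation}
The same bound holds with $\bar\xi,\bar b$ in place of $\xi,b$ on the left. In particular $Q_\pm\neq0$.

By \eqref{defK} and analytic continuation,
\[
 G_\mu(z,w)\,F_{\mu^{(1)}}(z)F_{\mu^{(2)}}(w)\,\big(1-K_\mu(F_{\mu^{(1)}}(z),F_{\mu^{(2)}}(w))\big)=1
\]
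whenever $z$, and one of $w,\bar w$, lie in the interior of $H$. (This is a form of the subordination identity of \cite{BBGS}.) The densities in proposition \ref{inversion} therefore converge locally uniformly on $\mathcal{O}$. Including the Jacobian $4ST$, and using \eqref{Ggamma} for $\gamma_c$, we obtain
\begin{equation}\label{densities}
 f=\frac{2ST}{\pi^2}\Re\Big(\frac1{Q_-}-\frac1{Q_+}\Big),\qquad f_0=\frac{2ST}{\pi^2}P(a,b),
\end{equation}
where
\begin{equation}\label{product}
 P(\zeta,\xi):=\Re\Big(\frac1{\zeta\bar\xi-c}-\frac1{\zeta\xi-c}\Big)
 =\frac{2\,\Im\zeta\,\Im\xi\,(|\zeta\xi|^2-c^2)}{|\zeta\bar\xi-c|^2\,|\zeta\xi-c|^2}.
\end{equation}
To check the product formula, write the difference of the two fractions as $2i\Im\xi/(\zeta|\xi|^2-2c\Re\xi+c^2/\zeta)$ and take the real part.

Since $|q_{12}|\lesssim\eps/(ST)$, we have $f=\frac{2ST}{\pi^2}P(\zeta,\xi)+O(\eps/D^2)$. Replacing $|\zeta\xi|^2$ by $1$ in the numerator of \eqref{product} changes this expression by
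\[
 O\Big(\frac{S^2T^2}{m^2|ab-c|^2}\cdot\frac{\eps}{D^2}\Big)=O\Big(\frac\eps{D^2}\Big),
\]
by \eqref{geometry}. By \eqref{half}, what remains is $f_0\cdot(1+O(h_1+h_2+\eps/(m^2D)))$. Equations \eqref{geometry} and \eqref{product} also give $f_0\lesssim m^2\delta/D^2\leq m^2/D$. Altogether,
\[
 |f-f_0|\lesssim\eps/D^2+\big(h_1(\alpha)+h_2(\beta)\big)f_0 .
\]
The marginals of $\gamma_c$ are semi--circular, so the last term has integral $O(\eps)$ by \eqref{margTV}.
\end{proof}

\subsection{The diagonal}
Close to the diagonal we need the leading term of $f-f_0$. For $\alpha,\beta,\theta\in I$, define
\[
 N(\alpha,\beta)=\frac{Tq_1(a)-Sq_2(\bar b)}{2i}+ST\,q_{12}(a,\bar b),\qquad\Lambda_*(\theta)=-2\Re N(\theta,\theta).
\]
From now on, $\tau=\sin\theta$.

\begin{proposition}\label{local}
Let $\tau\geq2A\eps^{1/3}$. Then
\begin{equation}\label{Lstar}
 |\Lambda_*(\theta)|\lesssim\eps,\qquad\Lambda_*(\theta)=\Lambda(\theta)+O(V+\eps^{7/6}).
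\end{equation}
Suppose that $(\alpha,\beta)\in\mathcal{O}$, that $\theta$ lies in the closed interval between $\alpha$ and $\beta$, and that $|\alpha-\theta|,|\beta-\theta|\leq\tau/4$. Then
\begin{equation}\label{expansion}
 f-f_0=\frac{\Lambda_*(\theta)}{\pi^2}\,\frac{\psi^2-\delta^2}{(\psi^2+\delta^2)^2}
 +O\Big(\frac{\eps}{\tau D}+\frac{\eps\delta|\psi|}{D^4}+\frac{\eps^2}{\tau^3D^2}+\frac{\eps^2}{\tau^2D^3}\Big).
\end{equation}
\end{proposition}

\begin{proof}
On the square $|\alpha-\theta|,|\beta-\theta|\leq\tau/4$ we have $S\asymp T\asymp\tau$. There \eqref{crude} and Cauchy's estimates give $|N|\lesssim\eps$ and $|\nabla N|\lesssim\eps/\tau$. This includes the first bound in \eqref{Lstar}.

For the second, take $a=e^{i\theta}$. Then $\Lambda_*=-\tau\Im q_1(a)-\tau\Im q_2(a)-2\tau^2\Re q_{12}(a,\bar a)$. We insert \eqref{linear} and use $\Im(su_a(s))=-\tau|u_a(s)|^2$ to get
\begin{equation}\label{Lu}
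 \Lambda_*(\theta)=\tau^2\Big(\int|u_a(s)-u_a(t)|^2d\Pi-2\delta\Big)+O(V+\eps^{7/6}).
\end{equation}
The main term is $\Lambda(\theta)$, because $u_a(s)-u_a(t)=a(s-t)/((a-s)(a-t))$ and $\int(s-t)^2d\Pi=2\delta$.

We turn to \eqref{expansion}. By \eqref{geometry} and \eqref{half}, the term with $Q_+$ in \eqref{densities} contributes $O(\eps/|ab-c|^2)=O(\eps/(\tau D))$ to $f-f_0$. For the other term, \eqref{boundary} and the Cauchy estimate $|\nabla q_{12}|\lesssim\eps/\tau^3$ give
\[
 Q_-=a\bar b-c-\frac{a\bar b\,N(\alpha,\beta)}{ST}+O\Big(\frac{\eps^2}{\tau^5}\Big).
\]
By \eqref{half} we may expand the reciprocal:
\[
 ST\Big(\frac1{Q_-}-\frac1{a\bar b-c}\Big)=\frac{e^{i\psi}N(\alpha,\beta)}{(e^{i\psi}-c)^2}+O\Big(\frac{\eps^2}{\tau^3D^2}+\frac{\eps^2}{\tau^2D^3}\Big).
\]
Here $N(\alpha,\beta)=N(\theta,\theta)+O(\eps|\psi|/\tau)$. Also $e^{i\psi}-c=\delta+i\psi+O(\psi^2)$, and both $e^{i\psi}-c$ and $\delta+i\psi$ have modulus of order $D$. Hence
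\[
 \frac{e^{i\psi}}{(e^{i\psi}-c)^2}=\frac{\delta^2-\psi^2-2i\delta\psi}{(\delta^2+\psi^2)^2}+O\Big(\frac1D\Big).
\]
Taking real parts and multiplying by $2/\pi^2$ gives \eqref{expansion}.
\end{proof}

We now integrate over the quadrants $E_x=\{s\leq x<t\}$ and $E_x'=\{t\leq x<s\}$, which touch the diagonal only at their vertex. We write $|\mu-\gamma_c|$ for the variation measure.

\begin{proposition}\label{quadrants}
Let $E$ be $E_x$ or $E'_x$. If $x=2\cos\theta$ with $\tau\geq2A\eps^{1/3}$, then
\[
 (\mu-\gamma_c)(E)=\frac{\Lambda_*(\theta)\ell_\eps(\theta)}{\pi^2}+O(\eps),\qquad
 |\mu-\gamma_c|(E)=\frac{|\Lambda_*(\theta)|\ell_\eps(\theta)}{\pi^2}+O(\eps).
\]
For all other real $x$, we have $|\mu-\gamma_c|(E)\lesssim\eps$.
\end{proposition}

\begin{proof}
In the second case, one of the two half--lines ending at $x$ has $\rho_{sc}$--mass $O(\eps)$. So $\mu(E)+\gamma_c(E)\lesssim\eps$ by \eqref{margTV}.

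In the first case we treat $E_x$, where $\beta<\theta\leq\alpha$; for $E_x'$, exchange the roles of $\alpha$ and $\beta$. Let $g=A\eps/\tau^2$, so that $g\leq\tau/8$. Discard the points that have a coordinate outside $\{2\cos\alpha:\alpha\in I\}$, and those with $|\alpha-\theta|\leq g$ or $|\beta-\theta|\leq g$. By \eqref{margTV}, they have mass $O(\eps+\tau^2g)=O(\eps)$ under both measures. What is left consists of the square
\[
 \mathcal{N}=\{g<\alpha-\theta<\tau/4,\ \ g<\theta-\beta<\tau/4\}
\]
and a set $\mathcal{F}\subseteq I^2$ on which $\psi\geq\tau/4$. Both lie in $\mathcal{O}$. Indeed, on $\mathcal{N}$ we have $m\geq3\tau/4$ and $D>2g$, while on $\mathcal{F}$ we have $A\eps/m^2<\eps^{1/3}/A\leq\tau/4$.

For fixed $\psi$, the values of $\beta$ with $0<\beta<\theta<\beta+\psi<\pi$ form a set of length at most $\min\{\theta,\pi-\theta\}\leq\pi\tau/2$. Thus $\iint_{\mathcal{F}}D^{-2}\leq2\pi$, and $\mathcal{F}$ contributes $O(\eps)$ by \eqref{globalbound}.

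On $\mathcal{N}$ we use \eqref{expansion}. Since $(\psi^2-\delta^2)/(\psi^2+\delta^2)^2=D^{-2}+O(\delta/D^3)$, and the slice of $\mathcal{N}$ at a given $\psi$ has length at most $\psi$,
\begin{align*}
 \iint_{\mathcal{N}}\Big|f-f_0-\frac{\Lambda_*(\theta)}{\pi^2D^2}\Big|
 &\lesssim\int_{2g}^{\tau/2}\Big(\frac\eps{\tau D}+\frac{\eps\delta}{D^3}+\frac{\eps^2}{\tau^3D^2}+\frac{\eps^2}{\tau^2D^3}\Big)\psi\,d\psi\\
 &\lesssim\eps+\frac{\eps^2}{\tau^3}\log\frac{\tau^3}{\eps}+\frac{\eps^2}{\tau^2g}\lesssim\eps .
\end{align*}
Finally,
\[
 \iint_{\mathcal{N}}\frac{d\alpha\,d\beta}{D^2}=\log\frac{(\delta+g+\tau/4)^2}{(\delta+2g)(\delta+\tau/2)}
 =\log\frac{\delta+\tau}{\delta+\eps/\tau^2}+O(1)=\ell_\eps(\theta)+O(1).
\]
As $|\Lambda_*(\theta)|\lesssim\eps$, both formulas follow.
\end{proof}

\subsection{Proof of theorems \ref{main} and \ref{formula}}
We begin with two bounds on $\Lambda$, valid for $c\geq0$ and all $\theta$:
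\begin{equation}\label{Lbounds}
 |\Lambda(\theta)|\lesssim\tau^2\int_{r\leq1/2}(s-t)^2r\,d\Pi+\int_{r>1/2}r^2d\Pi\lesssim L,\qquad|\Lambda(\theta)|\leq\frac{2\delta}{\tau^2}.
\end{equation}
The bracket in the definition of $\Lambda$ is $O(r)$ for $r\leq1/2$, and it is at most $\tau^{-4}$ in modulus everywhere. For $r>1/2$ we use instead the form of $\Lambda$ in \eqref{Lu}, together with $\tau|u_a(s)|\leq|s|$. This proves \eqref{Lbounds}.

All three distances are $O(1)$, and so is $|\Lambda|\ell_L$. We may therefore assume that $\eps\leq\eps_0$, taking $\eps=L$ for theorem \ref{formula}. The reflection $t\mapsto-t$ preserves $L$, $L_*$, $\dTV$ and $\dW$. It changes $\dK(\mu,\gamma_c)$ by at most $\dTV(\mu^{(1)},\rho_{sc})=O(\eps)$. So we may also assume that $c\geq0$.

For the total variation bound, assume $\eps\leq\delta$, as it is trivial otherwise. Let $m_0=\max\{A\eps^{1/3},(A\eps/\delta)^{1/2}\}$. The set $\{m>m_0\}$ lies in $\mathcal{O}$. By \eqref{margTV}, its complement in $\R^2$ has mass $O(m_0^3+\eps)=O(\eps/\delta)$ under both measures. Since $\iint_{(0,\pi)^2} D^{-2}\lesssim1/\delta$, proposition \ref{global} gives $\dTV(\mu,\gamma_c)\lesssim\eps/\delta$.

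For the other two distances, let $J=\sup_x\max\{|\mu-\gamma_c|(E_x),|\mu-\gamma_c|(E'_x)\}$. If $x\leq y$, the set $\{s\leq x,\ t\leq y\}$ is obtained from $\{s\leq x\}$ by removing a subset of $E_x$, which is all of $E_x$ when $x=y$. The case $x>y$ is symmetric. By \eqref{margTV},
\begin{equation}\label{Kreduce}
 \sup_x|(\mu-\gamma_c)(E_x)|-O(\eps)\leq\dK(\mu,\gamma_c)\leq J+O(\eps).
\end{equation}
Next, let $\varphi$ be $1$--Lipschitz with $\varphi(0,0)=0$. Then $\int\varphi(s,s)\,d(\mu-\gamma_c)=O(\eps)$ by \eqref{margTV}, and
\begin{equation}\label{layer}
 |\varphi(s,t)-\varphi(s,s)|\leq|s-t|=\int_\R\big(\mathbf{1}_{E_x}+\mathbf{1}_{E'_x}\big)(s,t)\,dx .
\end{equation}
The range $|x|>2$ contributes at most $(|s|-2)_++(|t|-2)_+$, whose integral against $\mu+\gamma_c$ is $O(\eps)$ by \eqref{margTV}. Hence $\dW(\mu,\gamma_c)\lesssim J+\eps$. Since $|\Lambda_*|\lesssim\eps$ and $\ell_\eps\leq\log(1+1/(\delta+\eps))$, proposition \ref{quadrants} completes the proof of theorem \ref{main}.

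Now let $\eps=L$. With $L_j=\int r^2\min\{1,r\}d\mu_j$, we have $\sigma_j^2\leq L_j^{2/3}+L_j$, so $V\leq4L^{4/3}$. By \eqref{Lstar}, replacing $\Lambda_*$ by $\Lambda$ in proposition \ref{quadrants} costs $O(L^{7/6}\log(1/L))=O(L)$. If $\tau<2AL^{1/3}$, then $\ell_L(\theta)=O(1)$, and so $|\Lambda(\theta)|\ell_L(\theta)=O(L)$. Thus, for every $\theta\in(0,\pi)$ and for $E=E_{2\cos\theta}$ or $E'_{2\cos\theta}$,
\begin{equation}\label{quadL}
 (\mu-\gamma_c)(E)=\frac{\Lambda(\theta)\ell_L(\theta)}{\pi^2}+O(L),\qquad|\mu-\gamma_c|(E)=\frac{|\Lambda(\theta)|\ell_L(\theta)}{\pi^2}+O(L).
\end{equation}
Together with \eqref{Kreduce} and $\dW\lesssim J+L$, this proves \eqref{Kformula}.

It remains to deduce \eqref{profile}. On the one hand, $|\Lambda|\ell_L\lesssim L\log(1+1/\delta)$. On the other hand, put $y=\tau^3/L$ and $y_0=(e+\delta L^{-5/3})^{3/2}$. By \eqref{Lbounds},
\[
 |\Lambda(\theta)|\ell_L(\theta)\lesssim L\min\{1,(y_0/y)^{2/3}\}\log(1+y)\lesssim L\log y_0 .
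\]
The last step uses $\log(1+y)\leq\log(1+y_0)+\log(y/y_0)$ for $y>y_0$. The smaller of these two bounds gives \eqref{profile}.\qed

\subsection{Proof of corollary \ref{iid}}
Here $L=\int r^2\min\{1,r/\sqrt n\}\,d\nu$. Since $\int_{r\geq1}r^2d\nu\geq1$,
\begin{equation}\label{Liid}
 n^{-1/2}\leq L\leq M_3(\nu)\,n^{-1/2}.
\end{equation}
Part (1) follows from theorem \ref{main} and \eqref{profile}. In part (2), the cubic moments of $\Pi$ on $\{r\leq1\}$ are the negatives of those on $\{r>1\}$. So $L_*\leq M_4(\nu)/n$, and theorem \ref{main} applies with $\eps=M_4(\nu)/n$.

For part (3), let $B=\int r^3\log(e+r)\,d\nu\geq1$. We may assume that $0\leq c<1$, by reflection and part (1). By \eqref{Lbounds} and \eqref{Liid},
\[
 |\Lambda|\ell_L\lesssim\frac{\log(1+1/\delta)}{\sqrt n}\int(s-t)^2r\,d\nu+\log(1+\sqrt n)\int_{r>\sqrt n/2}r^2d\nu .
\]
The second term is at most $2n^{-1/2}\int r^3\log(1+2r)\,d\nu$. Splitting the first integral at $r=\delta^{-1/2}$ bounds the first term by
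\[
 \frac{2}{\sqrt n}\Big(\sqrt\delta\log(1+1/\delta)+\int r^3\log(1+r^2)\,d\nu\Big).
\]
Both terms are $O(B/\sqrt n)$, and \eqref{Kformula} concludes the proof.\qed

\section{Optimality of the rates}

For a distance $d$ and a constant $B$, consider the worst--case error
\[
 \mathcal{E}_d(n,c)=\sup\{d(\nu_n,\gamma_c):\ \nu\in\mathcal{M}_{0,c},\ M_3(\nu)\leq B\}.
\]

\begin{theorem}[Exact orders]\label{sharp}
Fix $B\geq54$, and let $\asymp_B$ denote equality up to factors depending only on $B$. For all $n\geq1$ and $c\in[-1,1]$,
\[
 \mathcal{E}_{\dK}(n,c)\asymp_B\frac{\log(e+\chi(n,\delta))}{\sqrt n}.
\]
There is an absolute constant $C_0$ such that, whenever $\delta\geq C_0/\sqrt n$,
\[
 \mathcal{E}_{\dW}(n,c)\asymp_B\frac{\log(e+1/\delta)}{\sqrt n},\qquad\mathcal{E}_{\dTV}(n,c)\asymp_B\frac{1}{\delta\sqrt n}.
\]
\end{theorem}

\begin{remark}
For classical convolution, the cost of degeneracy in $\dW$ is a power of $n$, as a standard rare--jump example shows. Take a symmetric law with unit variances that has mass $1/n$ on $\pm n^{1/3}(1,-1)$ and the rest on two points of the diagonal. The normalized sum lies on the diagonal with probability at least $1/4$ for $n\geq2$, while the Gaussian has width of order $n^{-1/6}$ across it. So $\dW\gtrsim n^{-1/6}$, although $M_3\leq6$.
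\end{remark}

\begin{remark}
The positive term in the integrand of $\Lambda(\theta)$, including the factor $\sin^2\theta$, is the squared sine of $\arg(e^{i\theta}-s)-\arg(e^{i\theta}-t)$. Formula \eqref{quadL} thus has the same shape as the logarithm in Anderson's orthogonality catastrophe \cite{Anderson}, with this angle as the phase shift. We make no use of this analogy.
\end{remark}

The lower bounds use the following family of laws. Throughout this section, $\lambda=n^{-1/2}$.

\begin{proposition}\label{examples}
Let $0\leq c<1$ and $\lambda\leq1/18$. Let $v=(s_0,t_0)$ satisfy $|v|\leq3$ and $\lambda(s_0-t_0)^2\leq\delta$. Then there is $\nu\in\mathcal{M}_{0,c}$ with $M_3(\nu)\leq54$ such that the function $\Lambda$ attached to $\nu_n$ is
\[
 \Lambda(\theta)=\lambda\tau^2\bigg(\frac12\sum_\pm\frac{(s_0-t_0)^2}{|e^{i\theta}\pm s_0|^2|e^{i\theta}\pm t_0|^2}-(s_0-t_0)^2+O(\delta)\bigg).
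\]
\end{proposition}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $\gamma_c$. Then
\[
 \lambda v^{\mathsf T}\Sigma^{-1}v=\frac{\lambda(s_0+t_0)^2}{2(1+c)}+\frac{\lambda(s_0-t_0)^2}{2\delta}\leq1,
\]
so $\Sigma'=(\Sigma-\lambda vv^{\mathsf T})/(1-\lambda^3)$ is positive semi--definite. Let $\nu$ give mass $\lambda^3/2$ to each of $\pm\sqrt n\,v$, and mass $(1-\lambda^3)/4$ to each of the four points $(\Sigma')^{1/2}(\pm1,\pm1)^{\mathsf T}$. These four points have norm at most $3$. Hence $\nu\in\mathcal{M}_{0,c}$ and $M_3(\nu)\leq27+27$.

The measure $\Pi$ is the sum of masses $\lambda/2$ at $\pm v$ and a measure carried by $\{r\leq3\lambda\}$. As in \eqref{Lbounds}, the latter contributes $O(\tau^2\lambda\delta)$ to $\Lambda(\theta)$.
\end{proof}

\subsection{Proof of theorem \ref{sharp}}
The upper bounds are contained in corollary \ref{iid}.

We first show that all three errors are $\gtrsim\lambda$ for every $n$ and $c$. Let $X$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Let $\nu$ be the law of $(X,YX)$, where $Y$ is an independent sign with mean $c$. Then $\nu\in\mathcal{M}_{0,c}$ and $M_3(\nu)<5$. The first marginal of $\nu_n$ has third moment $3\lambda/2$. It is carried by $[-6,6]$, by Voiculescu's inequality $\|\sum x_j\|\leq\max\|x_j\|+2(\sum\|x_j\|^2)^{1/2}$ for centered free variables \cite{V0}. The function equal to $s^3$ on $[-6,6]$, and constant on either side, is bounded, Lipschitz and of bounded variation. Testing against it proves the claim.

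It remains to treat $\dK$ when $\chi=\chi(n,\delta)$ exceeds a large absolute constant, and $\dW,\dTV$ when $\delta$ is below a small one. We use the laws of proposition \ref{examples}, for which $L\asymp\lambda$ by \eqref{Liid}. Reflection changes $\dK$ by $O(\lambda)$ and preserves the other distances, so we assume that $c\geq0$.

\emph{Kolmogorov distance.} If $\chi$ is large, then $0<\delta\leq1/\chi$ is small and $n^{5/6}\geq\chi^2$ is large. Take
\[
 h=\tfrac1{10}\min\{1,\sqrt{\delta/\lambda}\},\qquad\theta=\arcsin h,\qquad v=(\cos\theta,\ \cos\theta-h).
\]
Then $|e^{i\theta}-s_0|^2=h^2$ and $|e^{i\theta}-t_0|^2=2h^2$. So $\Lambda(\theta)\geq\lambda(\frac14-h^4-O(\delta))\geq\lambda/5$. Moreover,
\[
 10h/\delta\geq\delta^{-1/2}\geq\chi^{1/2},\qquad(10h)^3/\lambda=\min\{n^{1/2},(\delta n^{5/6})^{3/2}\}\geq\chi .
\]
It follows that $\ell_L(\theta)\geq\frac12\log\chi-O(1)$. Now \eqref{Kformula} gives $\dK(\nu_n,\gamma_c)\gtrsim\lambda\log\chi$.

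\emph{Wasserstein distance.} Let $\delta\geq C_0\lambda$ with $C_0$ large, so that in particular $L\leq\eps_0$. Take $v=(3,0)$. For small $\delta$ and every $\theta$,
\begin{equation}\label{negative}
 \Lambda(\theta)\leq\lambda\tau^2\big(\tfrac94-9+O(\delta)\big)\leq-6\lambda\tau^2 .
\end{equation}
By \eqref{layer}, the estimate that follows it, and \eqref{quadL},
\[
 \int|s-t|\,d(\gamma_c-\nu_n)=-\frac4{\pi^2}\int_0^\pi\Lambda(\theta)\ell_L(\theta)\sin\theta\,d\theta+O(\lambda).
\]
On $[\pi/3,2\pi/3]$ we have $\ell_L\geq\log(1/\delta)-O(1)$. Since $|s-t|$ is $\sqrt2$--Lipschitz, $\dW(\nu_n,\gamma_c)\gtrsim\lambda\log(1/\delta)$ for small $\delta$.

\emph{Total variation distance.} Keep the same law and take $\eps=L$. For a constant $\kappa\in(0,1/5]$, consider the set where $\alpha\in[\pi/3,2\pi/3]$ and $|\psi|\leq\kappa\delta$. For large $C_0$ it lies in $\mathcal{O}$, and proposition \ref{local} applies with $\theta=\alpha$. By \eqref{Lstar} and \eqref{negative}, $\Lambda_*(\alpha)\leq-\frac92\lambda+O(\lambda^{7/6})\leq-4\lambda$. Then \eqref{expansion} gives
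\[
 f-f_0\geq\frac{\lambda}{\delta^2}\Big(\frac2{\pi^2}-O\big(\delta+\kappa+\lambda/\delta\big)\Big).
\]
Fix $\kappa$ small, and take $\delta$ small and $C_0$ large. Then $f-f_0\gtrsim\lambda/\delta^2$ on a set of area $2\pi\kappa\delta/3$. Hence $\dTV(\nu_n,\gamma_c)\gtrsim\lambda/\delta$.\qed

\subsection{Remaining questions}
For $0<\delta<C_0/\sqrt n$, theorem \ref{sharp} gives the exact order only in the Kolmogorov distance, and it would be interesting to find it for the other two. We have not computed the absolute constants, nor shown that the dependence on $\delta$ in part (2) of corollary \ref{iid} is optimal. Finally, the proofs rely on the positivity of $\mu$ and the regularity of the semi--circle law, so they do not cover the bi--Boolean theorem of \cite{Hamdan}.

\end{document}
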